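\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{asc}{Assumption ASC}
\newtheorem*{algs}{Algorithms 1 and 2}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{{U_{\mathrm{ad}}}}
\newcommand{\ud}{u^\dagger}
\newcommand{\yd}{y^\dagger}
\newcommand{\pd}{p^\dagger}
\numberwithin{equation}{section}

\begin{document}

\title{An a posteriori stopping rule and exact convergence orders for an iterative Bregman method for optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bregman iteration for box-constrained optimal control problems whose desired state need not be attainable and is known only up to noise of level $\delta$. We give an a posteriori stopping rule under which the last iterate converges without any regularity assumption. Under the active set condition with exponent $\kappa$ we determine its exact worst-case order. For $\kappa\neq1$ no method has a better order. For $\kappa=1$ the order is $\delta^{1/2}|\log\delta|^{1/4}$, and no choice of the stopping index removes the logarithm. A damped multiplier update does remove it and is order optimal for every $\kappa$.
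\end{abstract}

\section{Introduction}
This article is concerned with the problem
\begin{equation}\label{P}\tag{\textbf{P}}
\begin{split}
\text{Minimize}&\quad\tfrac12\|Su-z\|_Y^2\\
\text{over}&\quad \Uad:=\{u\in L^2(\Omega):\ u_a\le u\le u_b\text{ a.e.}\}.
\end{split}
\end{equation}
The data are a bounded measurable set $\Omega\subset\R^n$, bounds $u_a\le u_b$ in $L^\infty(\Omega)$, a bounded linear operator $S$ from $L^2(\Omega)$ into a Hilbert space $Y$, and a target $z\in Y$. In control problems $z$ is often not attainable, that is, $z\notin S\Uad$. We want to approximate the solution $\ud$ of minimal norm from data $z^\delta$ with $\|z-z^\delta\|_Y\le\delta$.

Convergence rates require some regularity. Wachsmuth and Wachsmuth \cite{WW} combined a source condition on one part of $\Omega$ with a measure condition, of exponent $\kappa>0$, on the adjoint state in the other part. Under this active set condition, Tikhonov regularization with a suitable parameter has the order $\delta^{d/(1+d)}$, where $d=\min\{\kappa,1\}$. They also studied a discrepancy principle for that method. The Tikhonov parameter has to tend to zero, so the regularized problems become ill-conditioned.

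The Bregman iteration \cite{OBGXY,BRH} works with a fixed parameter. For attainable targets, rates under Morozov's discrepancy principle are known from Frick, Lorenz and Resmerita \cite{FLR} and from Frick and Grasmair \cite{FG}. For non-attainable targets, P\"orner and Wachsmuth \cite{PW} obtained rates with exact data, and inexact subproblems are treated in \cite{Pinexact}. Andrews, Carpentier and Taylor \cite{ACT} analyze the equivalent augmented Lagrangian method for general infeasible convex problems.

Noisy non-attainable targets were considered by P\"orner \cite{P}. He constructed an a priori index $k(\delta)$, depending on $\kappa$, such that
\[
\min_{1\le j\le k(\delta)}\|u_j^\delta-\ud\|\to0\qquad(\delta\to0).
\]
This result does not tell us which iterate to use, and $\kappa$ is usually unknown. The construction of an a posteriori rule is posed as an open question in \cite[Remark 5.1]{P}.

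We construct such a rule and determine its exact order. The table compares the error bounds. Its first row is what the proof in \cite{P} yields for a constant parameter.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
&$\kappa<1$&$\kappa=1$&$\kappa>1$\\\hline
\cite{P}, best iterate, $\kappa$ known&$\delta^{\kappa/(2+\kappa)}$&$(\delta|\log\delta|)^{1/3}$&$\delta^{1/3}$\\
last iterate, $\kappa$ unknown&$\delta^{\kappa/(1+\kappa)}$&$\delta^{1/2}|\log\delta|^{1/4}$&$\delta^{1/2}$\\
the same, with damping&$\delta^{\kappa/(1+\kappa)}$&$\delta^{1/2}$&$\delta^{1/2}$
\end{tabular}
\end{center}
No stopping rule improves the second row, and no method improves the third. Thus, for non-attainable targets, the optimally stopped Bregman iteration can be strictly worse than Tikhonov regularization. This happens at $\kappa=1$, the exponent associated with adjoint states that cross zero transversally.

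Section \ref{sec:bregman} introduces the assumptions and the two iterations. The error estimates and the stopping rule follow in Section \ref{sec:noise}, with Theorem \ref{thm:main} as the main result. Section \ref{sec:impl} explains how to implement the rule, and Section \ref{sec:examples} contains the examples that prove the lower bounds.

\paragraph*{Notation.}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $(\cdot,\cdot)$ for both inner products, and $P_\Uad$ for the projection onto $\Uad$, which acts pointwise. Generic constants $c>0$ never depend on $k$, $\delta$ or $z^\delta$.

\section{Bregman iteration}\label{sec:bregman}

Put $\yd:=S\ud$ and $\pd:=S^*(z-\yd)$. The optimality condition for \eqref{P}, which is also sufficient, says that $\pd(\ud-u)\ge0$ a.e.\ for all $u\in\Uad$. We measure the suboptimality of $u\in\Uad$ by the number $\rho(u)\ge0$ given by
\begin{equation}\label{eq:rho}
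\rho(u)^2:=\|Su-z\|_Y^2-\|\yd-z\|_Y^2=\|Su-\yd\|_Y^2+2\int_\Omega|\pd|\,|u-\ud|\,dx .
\end{equation}
Rates will be proved under the following condition from \cite{WW,PW}.

\begin{asc}
There are $\kappa,C_0>0$, a measurable set $I\supset\{\pd=0\}$ with complement $A:=\Omega\setminus I$, and $w\in Y$ such that
\begin{enumerate}
\item $\ud=P_\Uad(S^*w)$ a.e.\ on $I$,
\item $|\{x\in A:\ |\pd(x)|<\eps\}|\le C_0\eps^\kappa$ for all $\eps>0$,
\item $\|w\|_Y\le C_0$ and $\|S^*w\|_{L^\infty(A)}\le C_0$.
\end{enumerate}
\end{asc}

For given $S$ and $\Uad$, let $\mathcal K(\kappa,C_0)$ be the set of targets for which ASC holds. The classical source condition is the case $I=\Omega$, where $\kappa$ is arbitrary. To cover also problems without ASC, we define for $\omega\in Y$ and $s>0$
\[
\psi_\omega(s):=\sup_{u\in\Uad}\big[(\ud-S^*\omega,\ud-u)-s\rho(u)^2\big]\in[0,\infty).
\]
This is a distance function in the spirit of \cite{FH}. The two estimates \eqref{eq:growth} below are essentially \cite[Lemmas 4.11 and 4.12]{PW}.

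\begin{lemma}\label{lem:psi}
We always have $\psi_0(s)\to0$ as $s\to\infty$. Under ASC, all $u\in\Uad$ satisfy
\begin{equation}\label{eq:growth}
\|u-\ud\|_{L^1(A)}\le c\rho(u)^{\frac{2\kappa}{1+\kappa}},\qquad
(\ud-S^*w,\ud-u)\le c\rho(u)^{\frac{2\kappa}{1+\kappa}},
\end{equation}
and we have $\psi_w(s)\le cs^{-\kappa}$ and $\psi_0(s)\le c(s^{-1}+s^{-\kappa})$.
\end{lemma}

\begin{proof}
The function $\psi_0$ is nonincreasing. If its limit were positive, there would be $\eps>0$ and $\tilde u_j\in\Uad$ with $(\ud,\ud-\tilde u_j)-j\rho(\tilde u_j)^2\ge\eps$ for all $j$. Since $\Uad$ is bounded, $\rho(\tilde u_j)\to0$. A weak cluster point $\tilde u$ then solves \eqref{P} and satisfies $(\ud,\ud-\tilde u)\ge\eps$. This is impossible, because $\ud$ is the projection of $0$ onto the solution set.

Now assume ASC. Splitting $A$ at the level $|\pd|=\eps$ and using \eqref{eq:rho} gives
\[
\|u-\ud\|_{L^1(A)}\le\frac{\rho(u)^2}{2\eps}+C_0\|u_b-u_a\|_{L^\infty(\Omega)}\,\eps^\kappa .
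\]
The first estimate follows with $\eps=\rho(u)^{2/(1+\kappa)}$, or with $\eps\to0$ if $\rho(u)=0$. On $I$ we have $(\ud-S^*w)(\ud-u)\le0$, and on $A$ the function $\ud-S^*w$ is bounded. This proves the second estimate. The bounds for $\psi_w$ and $\psi_0$ follow from Young's inequality and $(S^*w,\ud-u)\le C_0\rho(u)$.
\end{proof}

The proof of \eqref{eq:growth} applies to any solution of \eqref{P} with the properties listed in ASC. Inserting the other solutions for $u$ shows that such a solution has minimal norm. We use this in the examples without further mention.

Let $\alpha_k>0$, put $t_k:=1/\alpha_k$, $\gamma_0:=0$ and $\gamma_k:=t_1+\dots+t_k$, and assume throughout that $\gamma_k\to\infty$. We treat two iterations at once.

\begin{algs}
Set $\theta_k:=1$ in Algorithm 1 and $\theta_k:=\gamma_{k-1}/\gamma_k$ in Algorithm 2. Start from $\mu_0=0$, $\lambda_0=0$ and $u_0^\delta=P_\Uad(0)$. For $k=1,2,\dots$:
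\begin{enumerate}
\item Let $u_k^\delta$ be the minimizer over $\Uad$ of
\[
\tfrac12\|Su-z^\delta\|_Y^2+\alpha_k\big[\tfrac12\|u\|^2-\theta_k(\lambda_{k-1},u)\big].
\]
\item Put $\mu_k:=\theta_k\mu_{k-1}+t_k(z^\delta-Su_k^\delta)$ and $\lambda_k:=S^*\mu_k$.
\end{enumerate}
\end{algs}

The subproblem is strongly convex, and its optimality condition is
\begin{equation}\label{eq:proj}
u_k^\delta=P_\Uad(\lambda_k).
\end{equation}
Equivalently, $\lambda_k\in\partial J(u_k^\delta)$, where $J$ is the sum of $\frac12\|\cdot\|^2$ and the indicator function of $\Uad$. For $\lambda\in\partial J(v)$ the Bregman distance satisfies
\[
D^\lambda(u,v):=J(u)-J(v)-(\lambda,u-v)\ge\tfrac12\|u-v\|^2 .
\]
In Algorithm 1 the bracket in step 1 equals $D^{\lambda_{k-1}}(u,u_{k-1}^\delta)$ up to a constant, so this is the Bregman iteration of \cite{PW,P}. Comparing with $u=u_{k-1}^\delta$ shows that its residuals $\|Su_k^\delta-z^\delta\|_Y$ are nonincreasing.

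Algorithm 2 damps the multiplier. In terms of $\mu_k$ it is a Tikhonov-regularized proximal point method of the kind studied in \cite{LM,Xu}; see \cite{Halpern} for related anchoring in augmented Lagrangian methods.

The result we improve reads as follows.

\begin{theorem}[{\cite[Lemma 3.4 and Theorem 3.5]{P}}]\label{thm:old}
Consider Algorithm 1 with bounded $(\alpha_k)_k$, assume ASC, and let $\tau>0$. Let $k(\delta)$ be the largest index such that
\[
\delta^2\sum_{i=1}^k(t_i^2+\gamma_{i-1}^2)\le\tau\Big(1+\sum_{i=1}^kt_i\gamma_i^{-\kappa}\Big)\quad\text{for all }k\le k(\delta).
\]
Then $k(\delta)\to\infty$ and $\min_{1\le j\le k(\delta)}\|u_j^\delta-\ud\|\to0$ as $\delta\to0$.
\end{theorem}

\section{Error estimates and stopping rules}\label{sec:noise}

The analysis in \cite{P} compares the iterates for exact and for noisy data. We compare $u_k^\delta$ directly with $\ud$. Under ASC we call Algorithm 1 with $\kappa=1$ the \emph{critical case}. With $d=\min\{\kappa,1\}$ and $0<\delta\le\frac12$ we put
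\begin{align*}
B(\gamma)&:=\log(e+\gamma),&T(\delta)&:=\delta^{-1}|\log\delta|^{1/2}&&\text{in the critical case},\\
B(\gamma)&:=\gamma^{1-d},&T(\delta)&:=\delta^{-2/(1+d)}&&\text{in all other cases}.
\end{align*}
Unless stated otherwise, the results of this section hold for both algorithms.

\subsection{Energy estimate}

For $u\in\Uad$ define $\sigma(u)\ge0$ by
\begin{equation}\label{eq:sigma}
\sigma(u)^2:=\|Su-z^\delta\|_Y^2-\|\yd-z^\delta\|_Y^2+\delta^2 .
\end{equation}
The right-hand side equals $\rho(u)^2-2(z^\delta-z,Su-\yd)+\delta^2$, which by \eqref{eq:rho} is at least $(\rho(u)-\delta)^2$. Hence $\sigma$ is well defined and
\begin{equation}\label{eq:rhosigma}
\rho(u)\le\sigma(u)+\delta .
\end{equation}

Let $\Gamma_0:=0$ and $\Gamma_k:=\theta_k\Gamma_{k-1}+t_k$. Then $\Gamma_k=\gamma_k$ in Algorithm 1, and $\gamma_k\Gamma_k=\sum_{i\le k}\gamma_it_i$ in Algorithm 2. Since $\frac12(\gamma_i^2-\gamma_{i-1}^2)\le\gamma_it_i\le\gamma_i^2-\gamma_{i-1}^2$, in both cases
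\[
\gamma_k/2\le\Gamma_k\le\gamma_k .
\]
We abbreviate
\begin{gather*}
r:=z^\delta-\yd,\qquad e_k:=Su_k^\delta-\yd,\qquad v_k:=\mu_k-\Gamma_kr,\qquad\sigma_k:=\sigma(u_k^\delta),\\
b_k:=J(\ud)-J(u_k^\delta),\qquad D_k:=D^{\lambda_k}(\ud,u_k^\delta)=b_k+(\mu_k,e_k).
\end{gather*}
For non-attainable targets $\mu_k$ grows linearly in $\gamma_k$ even without noise, and $v_k$ is the multiplier with this drift removed. The vector $v_k$ already appears in \cite{PW}. The next lemma is related to G\"uler's estimate \cite{Gueler} for the proximal point method, on which \cite{FLR} is based.

\begin{lemma}\label{lem:energy}
The energy $\mathcal E_k:=\|v_k\|_Y^2+2\Gamma_kD_k$ satisfies $\mathcal E_0=0$ and
\[
\mathcal E_k-\theta_k^2\mathcal E_{k-1}+a_k(\sigma_k^2-\delta^2)\le2\beta_kb_k\qquad(k\ge1),
\]
where $a_k:=\Gamma_k^2-\theta_k^2\Gamma_{k-1}^2$ and $\beta_k:=t_k+(1-\theta_k)\theta_k\Gamma_{k-1}$. Moreover, $a_k\ge t_k\gamma_k/2$ and $t_k\le\beta_k\le2t_k$.
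\end{lemma}

\begin{proof}
Write $t=t_k$, $\theta=\theta_k$ and $\Gamma'=\theta\Gamma_{k-1}=\Gamma_k-t$. Step 2 of the algorithms gives $\mu_k-\theta\mu_{k-1}=t(r-e_k)$, and hence $\theta v_{k-1}=v_k+te_k$. Since $(v_k,e_k)=D_k-b_k-\Gamma_k(r,e_k)$, we find
\begin{equation}\label{eq:v}
\|v_k\|_Y^2-\theta^2\|v_{k-1}\|_Y^2=-2t(D_k-b_k)+2t\Gamma_k(r,e_k)-t^2\|e_k\|_Y^2 .
\end{equation}
Next, $D_{k-1}-b_k-(\mu_{k-1},e_k)=D^{\lambda_{k-1}}(u_k^\delta,u_{k-1}^\delta)\ge0$. Therefore
\[
D_k-\theta D_{k-1}\le(1-\theta)b_k+t(r-e_k,e_k),
\]
and so
\begin{equation}\label{eq:D}
\begin{split}
2\Gamma_kD_k-2\theta^2\Gamma_{k-1}D_{k-1}&=2tD_k+2\Gamma'(D_k-\theta D_{k-1})\\
&\le2tD_k+2(1-\theta)\Gamma'b_k+2t\Gamma'(r-e_k,e_k).
\end{split}
\end{equation}
We add \eqref{eq:v} and \eqref{eq:D} and use $a_k=t(\Gamma_k+\Gamma')=t(t+2\Gamma')$. The result is
\[
\mathcal E_k-\theta^2\mathcal E_{k-1}\le2\beta_kb_k-a_k\big(\|e_k\|_Y^2-2(r,e_k)\big),
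\]
and the last bracket equals $\sigma_k^2-\delta^2$. Finally, $a_k\ge t\Gamma_k\ge t\gamma_k/2$. The bounds for $\beta_k$ follow from $0\le1-\theta\le t/\gamma_k$ and $\Gamma'\le\gamma_k$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $0<\eta<1$. There are numbers $R_k\ge0$, independent of $\delta$ and $z^\delta$, such that $R_k/\gamma_k\to0$ and, for all $k\ge1$,
\begin{equation}\label{eq:master}
\tfrac12\|v_k\|_Y^2+\Gamma_k\|u_k^\delta-\ud\|^2+(1-\eta)\Gamma_k^2\min_{1\le i\le k}\sigma_i^2\le(1+\eta)\delta^2\Gamma_k^2+R_k .
\end{equation}
Under ASC they can be chosen such that $R_k\le cB(\gamma_k)$.
\end{lemma}

\begin{proof}
Let $\omega\in Y$ be arbitrary for Algorithm 1, and let $\omega=0$ for Algorithm 2. Put $s_i:=\eta\gamma_i/16$. By convexity, the definition of $\psi_\omega$, and \eqref{eq:rhosigma},
\[
b_i\le(\ud,\ud-u_i^\delta)\le\psi_\omega(s_i)+2s_i(\sigma_i^2+\delta^2)-(\omega,e_i).
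\]
As $4\beta_is_i\le\eta t_i\gamma_i/2\le\eta a_i$, Lemma \ref{lem:energy} yields
\[
\mathcal E_i-\theta_i^2\mathcal E_{i-1}+(1-\eta)a_i\sigma_i^2\le(1+\eta)a_i\delta^2+4t_i\psi_\omega(s_i)-2\beta_i(\omega,e_i).
\]
Multiply by $\pi_{ik}:=\prod_{j=i+1}^k\theta_j^2\le1$ and sum over $i=1,\dots,k$. The energy terms telescope to $\mathcal E_k$, and $\sum_i\pi_{ik}a_i=\Gamma_k^2$. For Algorithm 2 the last term vanishes. For Algorithm 1 we have $\beta_i=t_i$, and the last terms add up to
\[
2(\omega,v_k)\le\tfrac12\|v_k\|_Y^2+2\|\omega\|_Y^2 .
\]
Since $2D_k\ge\|u_k^\delta-\ud\|^2$, this proves \eqref{eq:master} with
\begin{equation}\label{eq:R}
R_k:=2\|\omega\|_Y^2+4\sum_{i=1}^k\pi_{ik}\,t_i\,\psi_\omega(\eta\gamma_i/16).
\end{equation}
For $\omega=0$, Lemma \ref{lem:psi} and $\sum_{i\le k}t_i=\gamma_k\to\infty$ imply $R_k/\gamma_k\to0$.

Now assume ASC. For Algorithm 1 we take $\omega=w$. Then $R_k\le c(1+\sum_{i\le k}t_i\gamma_i^{-\kappa})$, and
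\begin{equation}\label{eq:sum}
1+\sum_{i=1}^kt_i\gamma_i^{-\kappa}\le1+\gamma_1^{1-\kappa}+\int_{\gamma_1}^{\gamma_k}s^{-\kappa}\,ds\le cB(\gamma_k).
\end{equation}
For Algorithm 2 we have $\pi_{ik}=\gamma_i^2/\gamma_k^2$, and $\psi_0(s_i)\le c\gamma_i^{-d}$ because $\gamma_i\ge\gamma_1$. Hence
\[
R_k\le c\gamma_k^{-2}\sum_{i=1}^kt_i\gamma_i^{2-d}\le c\gamma_k^{1-d}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:tikhonov}
The iterate $u_1^\delta$ is the Tikhonov approximation with parameter $\alpha=\alpha_1$. Under ASC, formulas \eqref{eq:master} and \eqref{eq:R} with $\omega=0$ give
\[
\|u_1^\delta-\ud\|^2\le2\delta^2/\alpha+c(\alpha+\alpha^\kappa)
\]
with $c$ independent of $\alpha$. The choice $\alpha=\delta^{2/(1+d)}$ recovers the known order $\delta^{d/(1+d)}$.
\end{remark}

\subsection{A priori stopping rules}

\begin{theorem}\label{thm:apriori}
\begin{enumerate}
\item[(i)] If $k(\delta)\to\infty$ and $\delta^2\gamma_{k(\delta)}\to0$ as $\delta\to0$, then $u_{k(\delta)}^\delta\to\ud$ in $L^2(\Omega)$.
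\item[(ii)] Under ASC, for all $k\ge1$ and $\delta\ge0$,
\[
\|u_k^\delta-\ud\|^2\le2\delta^2\gamma_k+cB(\gamma_k)/\gamma_k .
\]
For Algorithm 1 we also have
\[
\|Su_k^\delta-\yd\|_Y^2+\|u_k^\delta-\ud\|_{L^1(A)}^{1+1/\kappa}\le c\big(\delta^2+B(\gamma_k)/\gamma_k^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
With $\eta=\frac12$, estimate \eqref{eq:master} gives $\|u_k^\delta-\ud\|^2\le2\delta^2\gamma_k+2R_k/\gamma_k$. This proves (i) and the first bound in (ii). For Algorithm 1 the sequence $(\sigma_k)_k$ is nonincreasing, so \eqref{eq:master} also gives $\sigma_k^2\le3\delta^2+2R_k/\gamma_k^2$. The second bound follows from \eqref{eq:rhosigma}, \eqref{eq:rho} and \eqref{eq:growth}.
\end{proof}

\begin{remark}
By \eqref{eq:sum}, the index $k=k(\delta)$ of Theorem \ref{thm:old} satisfies
\[
\delta^2\gamma_k^2\le2\delta^2(t_k^2+\gamma_{k-1}^2)\le cB(\gamma_k)
\]
for small $\delta$. So (i) applies, and the minimum in Theorem \ref{thm:old} can be replaced by the last iterate.
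\end{remark}

\begin{remark}
For exact data and $A=\Omega$, part (ii) bounds the squared $L^2$-error of Algorithm 1 by $c\gamma_k^{-1}\sqrt{\log(e+\gamma_k)}$ if $\kappa=1$, and by $c\gamma_k^{-2\kappa/(1+\kappa)}$ if $\kappa>1$. For constant $\alpha_k$, the corresponding bounds in \cite{PW,Pinexact} are of order $\gamma_k^{-1}\log\gamma_k$ and $\gamma_k^{-1}$.
\end{remark}

\subsection{A posteriori stopping rule}

From now on we assume that, for some $q>1$,
\begin{equation}\label{eq:q}
\gamma_{k+1}\le q\gamma_k\qquad\text{for all }k\ge1 .
\end{equation}
This allows constant, polynomially decreasing and geometrically decreasing $\alpha_k$.

If $z$ is not attainable, the residual does not fall to the noise level. We therefore compare it with a \emph{reference value}, by which we mean any number $\ell$ with
\begin{equation}\label{eq:ell}
\big|\,\ell-\|\yd-z^\delta\|_Y^2\,\big|\le\delta^2 .
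\end{equation}
Lemma \ref{lem:ell} below computes such a number from $S$, $\Uad$, $z^\delta$ and $\delta$ alone. Fix $\tau>1$ and stop at
\begin{equation}\label{eq:rule}
k_*:=\min\big\{k\ge1:\ \|Su_k^\delta-z^\delta\|_Y^2\le\ell+\tau^2\delta^2\big\}.
\end{equation}
For attainable $z$ one may take $\ell=0$, which gives Morozov's principle. The idea of correcting the squared residual by a measure of incompatibility comes from the generalized discrepancy principle for Tikhonov regularization \cite{TGSY}.

\begin{lemma}\label{lem:index}
For $\delta>0$ the index $k_*$ is finite, and $\delta^2\gamma_{k_*}\to0$ as $\delta\to0$. Under ASC, $\gamma_{k_*}\le cT(\delta)$ for $0<\delta\le\frac12$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $(1-\eta)\tau^2>1+\eta$. For $1\le i<k_*$, formulas \eqref{eq:sigma}, \eqref{eq:ell} and \eqref{eq:rule} give $\sigma_i^2>\tau^2\delta^2$. Hence \eqref{eq:master} implies
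\begin{equation}\label{eq:before}
\delta^2\gamma_k^2\le cR_k\qquad\text{for }1\le k<k_* .
\end{equation}
Since $R_k/\gamma_k\to0$, this cannot hold for all $k$, so $k_*$ is finite. Let $K\ge1$. Distinguishing between $k_*\le K$ and $k_*>K$, and using \eqref{eq:q} in the second case, we get
\[
\delta^2\gamma_{k_*}\le\delta^2\gamma_K+c\sup_{k\ge K}R_k/\gamma_k .
\]
Letting first $\delta\to0$ and then $K\to\infty$ proves the second claim.

Now assume ASC. The case $k_*=1$ is clear because $T(\delta)\ge1$. Otherwise $\gamma:=\gamma_{k_*-1}$ satisfies $\delta^2\gamma^2\le cB(\gamma)$. Outside the critical case this says $\gamma\le cT(\delta)$. In the critical case, $B(\gamma)\le c\gamma$ first gives $\gamma\le c\delta^{-2}$. Then $B(\gamma)\le c|\log\delta|$, and again $\gamma\le cT(\delta)$. We conclude with \eqref{eq:q}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:q}, and stop Algorithm 1 or 2 by the rule \eqref{eq:rule} with $\tau>1$.
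\begin{enumerate}
\item[(i)] For every $z\in Y$ we have $\|u_{k_*}^\delta-\ud\|\to0$ as $\delta\to0$.
\item[(ii)] Under ASC, for $0<\delta\le\frac12$ and $d=\min\{\kappa,1\}$,
\[
\|u_{k_*}^\delta-\ud\|\le c\begin{cases}\delta^{1/2}|\log\delta|^{1/4}&\text{for Algorithm 1 with }\kappa=1,\\ \delta^{d/(1+d)}&\text{in all other cases,}\end{cases}
\]
and
\[
\|Su_{k_*}^\delta-\yd\|_Y\le c\delta,\qquad\|u_{k_*}^\delta-\ud\|_{L^1(A)}\le c\delta^{\frac{2\kappa}{1+\kappa}},\qquad\gamma_{k_*}\le cT(\delta).
\]
\end{enumerate}
The constants in (ii) depend only on $\kappa$, $C_0$, $\tau$, $q$, $\alpha_1$ and the $L^\infty$-norms of $u_a$ and $u_b$.
\end{theorem}

\begin{proof}
Write $k=k_*$. By \eqref{eq:ell} and \eqref{eq:rule} we have $\sigma_k^2\le(\tau^2+2)\delta^2$, and so $\rho(u_k^\delta)\le c\delta$ by \eqref{eq:rhosigma}. Together with \eqref{eq:rho}, \eqref{eq:growth} and Lemma \ref{lem:index}, this proves the last three bounds in (ii).

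From \eqref{eq:proj} we have $(u_k^\delta-\lambda_k,u_k^\delta-\ud)\le0$, that is,
\[
\|u_k^\delta-\ud\|^2\le(\mu_k,e_k)+(\ud,\ud-u_k^\delta).
\]
We split $\mu_k=v_k+\Gamma_k(z^\delta-z)+\Gamma_k(z-\yd)$. The last part has the right sign, because $(z-\yd,e_k)=(\pd,u_k^\delta-\ud)\le0$. Moreover, $\|e_k\|_Y\le c\delta$, and $\|v_k\|_Y^2\le4\delta^2\gamma_k^2+2R_k$ by \eqref{eq:master}. With the definition of $\psi_0$ we obtain, for every $s>0$,
\begin{equation}\label{eq:final}
\|u_k^\delta-\ud\|^2\le c\big(\delta^2\gamma_k+\delta\sqrt{R_k}+s\delta^2\big)+\psi_0(s).
\end{equation}
For (i) take $s=1/\delta$. Since $R_k\le c\gamma_k$, all terms tend to zero by Lemmas \ref{lem:index} and \ref{lem:psi}.

For (ii) take $s=T:=T(\delta)\ge1$. We know that $\gamma_k\le cT$. The definitions of $B$ and $T$ give
\[
R_k\le cB(cT)\le c\delta^2T^2,\qquad\psi_0(T)\le cT^{-d}\le c\delta^2T .
\]
Thus \eqref{eq:final} becomes $\|u_k^\delta-\ud\|^2\le c\delta^2T(\delta)$, which is the asserted bound.
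\end{proof}

\section{Implementation}\label{sec:impl}

Algorithm 2 only rescales $\lambda_{k-1}$ in the subproblem. The semi-smooth Newton solver described in \cite[Section 4]{P} therefore applies to both algorithms, and $\alpha_k$ may be kept constant. It remains to provide the number $\ell$.

\subsection{Computing the reference value}

We use the accelerated projected gradient method FISTA with step size $\|S\|^{-2}$, where $S\ne0$. Applied to $H(u)=\frac12\|Su-z^\delta\|_Y^2$ on $\Uad$ and started in $\Uad$, it produces $x_j\in\Uad$ with
\begin{equation}\label{eq:fista}
H(x_j)-\min_\Uad H\le\frac{2\|S\|^2\|u_b-u_a\|^2}{(j+1)^2};
\end{equation}
see \cite[Theorem 4.4]{BT}, whose proof is valid in Hilbert spaces. Any upper bound may be used in place of $\|S\|$.

\begin{lemma}\label{lem:ell}
If $j\ge2\|S\|\,\|u_b-u_a\|/\delta$, then $\ell:=\|Sx_j-z^\delta\|_Y^2$ satisfies \eqref{eq:ell}.
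\end{lemma}

\begin{proof}
By \eqref{eq:fista}, $\ell\le2H(\ud)+\delta^2=\|\yd-z^\delta\|_Y^2+\delta^2$. The lower bound is the inequality $\sigma(x_j)^2\ge0$.
\end{proof}

So $\ell$ costs $O(1/\delta)$ applications of $S$, $S^*$ and $P_\Uad$. For constant $\alpha_k$ this does not exceed the order $T(\delta)$ of our bound on the number of subproblems. Only the residual of $x_j$ is used, and $x_j$ itself may be far from $\ud$.

\subsection{Why the iterates alone do not suffice}

\begin{lemma}\label{lem:hidden}
Let $0<\kappa<1$, $\delta>0$ and $\bar\gamma\ge\max\{1/\delta,2^{1/\kappa}\}$. There are two problems with the same $\Uad$, $Y$ and $z^\delta$ that have the following properties.
\begin{enumerate}
\item The first satisfies ASC with exponent $\kappa$ and $C_0=4$. The second satisfies ASC with $I=\Omega$ and $w=0$.
\item As long as $\gamma_k\le\bar\gamma$, the quantities $u_k^\delta$, $Su_k^\delta$, $\mu_k$, $\lambda_k$ are the same for both problems, and in the first one $\|u_k^\delta-\ud\|=\bar\gamma^{-\kappa/2}$.
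\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega=(0,1)$, $u_a=1$, $u_b=2$, $Y=\R^2$ and $z^\delta=(1,0)$. Take disjoint sets $E,E'\subset\Omega$ of measure $\bar\gamma^{-\kappa}$, put $\phi:=\chi_E-\chi_{E'}$, and define
\[
S_1u:=\big((\phi,u)/\bar\gamma,\,0\big),\qquad S_2u:=\big((\phi,u)/\bar\gamma,\,(\phi,u)\big).
\]
The targets $z_1:=(1,0)$ and $z_2:=(1,-1/\bar\gamma)$ lie within $\delta$ of $z^\delta$.

In the first problem, $\ud=1+\chi_E$ and $\pd=(1-\bar\gamma^{-1-\kappa})\phi/\bar\gamma$. On $A=E\cup E'$ we have $|\pd|\ge1/(2\bar\gamma)$, so ASC holds with $w=0$ and $C_0=4$. In the second problem, $\ud=1=P_\Uad(0)$ and $\pd=0$.

For $i=1,2$ we have $S_i1=0$ and $S_i^*z^\delta=\phi/\bar\gamma$. While $\gamma_k\le\bar\gamma$, the functions $u_k^\delta=1$, $\mu_k=\Gamma_kz^\delta$ and $\lambda_k=\Gamma_k\phi/\bar\gamma\le1$ satisfy step 2 and \eqref{eq:proj}. Hence they are the iterates.
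\end{proof}

Suppose that a stopping rule sees $S$ only through these quantities. Suppose also that it obeys the bound $\gamma_{k_*}\le c/\delta$, uniformly in $S$, which Theorem \ref{thm:main} gives for $\kappa>1$. By Lemma \ref{lem:hidden}, its worst-case error for $\kappa<1$ is then at least of order $\delta^{\kappa/2}$, which is worse than $\delta^{\kappa/(1+\kappa)}$. Some additional information, such as $\ell$, is therefore needed for Theorem \ref{thm:main}.

\section{Examples and lower bounds}\label{sec:examples}

\subsection{Example 1: the logarithm cannot be avoided}

The example uses $N$ sets on which the control reaches its upper bound at different times. Each of them leaves a contribution of order one in the multiplier. Together these contributions displace the control on a further set, and a very small perturbation of the data keeps it displaced.

\begin{theorem}\label{thm:log}
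Let $\Omega=(0,1)$, $u_a=0$ and $u_b=1$. There is a compact operator $S$, with $S^*:Y\to L^\infty(\Omega)$ bounded, such that Algorithm 1 has the following property for every parameter sequence satisfying \eqref{eq:q}. For all sufficiently small $\delta>0$ there are $z\in\mathcal K(1,2)$ and $z^\delta$ with $\|z-z^\delta\|_Y\le\delta$ and
\[
\inf_{k\ge0}\|u_k^\delta-\ud\|\ge c\,\delta^{1/2}|\log\delta|^{1/4}.
\]
Along a sequence $\delta\to0$ this holds with one fixed target $z$.
\end{theorem}

\begin{proof}
\emph{The operator.} Up to a null set, divide $\Omega$ into intervals $G_N$ of length $4^{-N}$ and $E_{N,j}$ of length $2^{-j}$, where $N\ge1$ and $N<j\le2N$. These lengths add up to one. Put
\[
p_N:=\sum_{j=N+1}^{2N}2^{-j}\chi_{E_{N,j}} .
\]
Let $Y$ have an orthonormal basis consisting of vectors $f_{N,0}$ and $f_{N,j}$, with $N$ and $j$ as above. Define the coordinates of $Su$ by
\[
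(Su)_{N,0}:=2^N(p_N,u),\qquad(Su)_{N,j}:=\int_{E_{N,j}}u\,dx+\frac1N\int_{G_N}u\,dx .
\]
The squared norms of these functionals are summable, so $S$ is compact. Its adjoint is
\begin{equation}\label{eq:adjoint}
S^*\mu=\begin{cases}2^{N-j}\mu_{N,0}+\mu_{N,j}&\text{on }E_{N,j},\\ \frac1N\sum_{j=N+1}^{2N}\mu_{N,j}&\text{on }G_N,\end{cases}
\end{equation}
which is bounded into $L^\infty(\Omega)$.

\emph{The targets.} Let $\mathcal N\subset\N$ be such that the intervals $(N,2N]$, $N\in\mathcal N$, are pairwise disjoint. Let $A$ be the union of the $E_{N,j}$ with $N\in\mathcal N$, and put
\[
\ud:=\chi_A,\qquad z:=S\ud+\sum_{N\in\mathcal N}2^{-N}f_{N,0}.
\]
Then $\pd=\sum_{N\in\mathcal N}p_N$ is positive on $A$ and zero elsewhere, so $\ud$ is optimal. Each $j$ belongs to at most one $N\in\mathcal N$. Therefore
\[
|\{x\in A:\ \pd(x)<\eps\}|\le\sum_{j:\,2^{-j}<\eps}2^{-j}\le2\eps .
\]
Outside $A$ we have $\ud=0=P_\Uad(0)$. Thus $z\in\mathcal K(1,2)$ with $w=0$.

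\emph{The iterates.} Fix $N\in\mathcal N$ with $2^{N-2}\ge\gamma_1$, and let
\[
z^\delta:=z+S\chi_{G_N},\qquad\|z^\delta-z\|_Y=\delta_N:=4^{-N}N^{-1/2}.
\]
For every $u\in\Uad$ and $N<j\le2N$ we have
\begin{align}
(z^\delta-Su)_{N,0}&=2^{-N}+2^N(p_N,1-u)\le2^{1-N},\label{eq:res0}\\
(z^\delta-Su)_{N,j}&=\int_{E_{N,j}}(1-u)\,dx+\frac1N\int_{G_N}(1-u)\,dx\in[0,2^{1-j}].\label{eq:resj}
\end{align}
In Algorithm 1, $\mu_k=\sum_{i\le k}t_i(z^\delta-Su_i^\delta)$. So \eqref{eq:adjoint} gives $\lambda_k\le2^{2-j}\gamma_k$ on $E_{N,j}$. Let $k_j\ge1$ be the last index with $\gamma_{k_j}\le2^{j-3}$. By \eqref{eq:proj} and \eqref{eq:q},
\begin{equation}\label{eq:half}
u_k^\delta\le\tfrac12\ \text{ on }E_{N,j}\ \text{ for }0\le k\le k_j,\qquad\gamma_{k_j}\ge2^{j-3}/q .
\end{equation}

If $k\le k_{2N}$, the error is at least $\frac12$ on $E_{N,2N}$. If $k\ge k_{2N}$, then $k\ge k_j$ for all $N<j\le2N$, and \eqref{eq:resj} and \eqref{eq:half} give
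\begin{equation}\label{eq:memory}
(\mu_k)_{N,j}\ge\sum_{i=1}^{k_j}t_i\,2^{-j-1}\ge\frac1{16q}.
\end{equation}
By \eqref{eq:adjoint} and \eqref{eq:proj}, it follows that $u_k^\delta\ge1/(16q)$ on $G_N$, where $\ud=0$. Both $E_{N,2N}$ and $G_N$ have measure $4^{-N}$. Hence
\[
\inf_{k\ge0}\|u_k^\delta-\ud\|\ge\frac{2^{-N}}{16q}=\frac{\delta_N^{1/2}N^{1/4}}{16q}.
\]

\emph{Conclusion.} Given a small $\delta$, let $N$ be minimal with $\delta_N\le\delta$, and take $\mathcal N=\{N\}$. Then $\delta<\delta_{N-1}\le6\delta_N$ and $|\log\delta|\le|\log\delta_N|\le2N$, which proves the first claim. For the second claim take $\mathcal N=\{1,2,4,8,\dots\}$ and $\delta=\delta_N$ with $N\in\mathcal N$.
\end{proof}

On these problems Algorithm 2 and Tikhonov regularization both achieve $O(\delta^{1/2})$, by Theorem \ref{thm:main} and Remark \ref{rem:tikhonov}.

\begin{remark}
The fixed target also shows that the logarithm in the exact-data bound $O(\gamma_k^{-1}\log\gamma_k)$ of \cite{PW} is necessary. For $z^\delta=z$ the coordinates \eqref{eq:res0} are unchanged, and the coordinates \eqref{eq:resj} decrease by $4^{-N}/N$. So \eqref{eq:half} remains true, and the lower bound in \eqref{eq:memory} becomes $1/(16q)-\gamma_k4^{-N}/N$. Let $N\in\mathcal N$ be large, and let $k$ be the last index with $\gamma_k\le N4^N/(32q)$. Then $k\ge k_{2N}$ and $\gamma_k\ge N4^N/(32q^2)$. The squared error on $G_N$ is at least $(32q)^{-2}4^{-N}\ge c\gamma_k^{-1}\log\gamma_k$.
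\end{remark}

\subsection{Example 2: the powers of $\delta$ are optimal}

Here we use the Poisson equation. Let $\Omega=(0,\pi)$, $Y=L^2(\Omega)$, $u_a=-1$ and $u_b=1$, and let $y=Su$ solve $-y''=u$ with $y(0)=y(\pi)=0$.

\begin{theorem}\label{thm:minimax}
Let $\kappa,C_0>0$ and $d=\min\{\kappa,1\}$. There is $c>0$ such that, for all sufficiently small $\delta>0$ and every map $F:Y\to L^2(\Omega)$,
\[
\sup\big\{\|F(z^\delta)-\ud\|:\ z\in\mathcal K(\kappa,C_0),\ \|z-z^\delta\|_Y\le\delta\big\}\ge c\,\delta^{d/(1+d)}.
\]
\end{theorem}

\begin{proof}
We construct $z_\pm\in\mathcal K(\kappa,C_0)$ with $\|z_+-z_-\|\le\delta$ whose solutions satisfy $\|u_+-u_-\|\ge c\delta^{d/(1+d)}$. The claim then follows from the triangle inequality with $z^\delta=z_+$.

For $\kappa\ge1$ the classical construction suffices. Let $\nu:=\lceil(3/\delta)^{1/4}\rceil$ and
\[
w_\pm:=\pm\min\{1,C_0/2\}\sin(\nu x),\quad u_\pm:=S^*w_\pm=\nu^{-2}w_\pm,\quad z_\pm:=Su_\pm .
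\]
Then ASC holds with $I=\Omega$. Moreover, $\|z_+-z_-\|\le3\nu^{-4}\le\delta$ and $\|u_+-u_-\|\ge c\delta^{1/2}$.

Now let $\kappa<1$, $m:=1/\kappa$, $0<a\le\frac14$ and $\nu\in\N$. The constants below do not depend on $a$ or $\nu$. The smooth odd function $Q(s):=s(s^2+a^2)^{(m-1)/2}$ satisfies $Q'(s)\ge|s|^{m-1}$, and hence $|Q(s)-Q(s')|\ge c|s-s'|^m$. For $L>0$ define
\begin{gather*}
p_\pm(x):=L\sin(\nu x)\big[Q(\cos\nu x)\pm Q(a)\big],\\
u_\pm:=\sign p_\pm,\qquad z_\pm:=Su_\pm-p_\pm''.
\end{gather*}
Since $p_\pm$ vanishes at $0$ and $\pi$, we have $S^*(z_\pm-Su_\pm)=p_\pm$. Thus $u_\pm$ is optimal for $z_\pm$.

To check ASC, we use $|p_\pm|\ge cL\,|\sin\nu x|\,|\cos\nu x\pm a|^m$. If $|p_\pm(x)|<\eps$, then one of the following holds:
\begin{align*}
&|\cos\nu x|\ge\tfrac12\quad\text{and}\quad|\sin\nu x|\le c\,\eps/L,\\
&|\cos\nu x|<\tfrac12\quad\text{and}\quad|\cos\nu x\pm a|\le c\,(\eps/L)^\kappa .
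\end{align*}
The distribution of $\cos\nu x$ on $(0,\pi)$ does not depend on $\nu$. Consequently
\[
|\{|p_\pm|<\eps\}|\le\min\big\{\pi,\ c\,\eps/L+c\,(\eps/L)^\kappa\big\}\le c\,(\eps/L)^\kappa
\]
with $c$ independent of $L$. We fix $L=L(\kappa,C_0)$ so large that this is at most $C_0\eps^\kappa$. Then $z_\pm\in\mathcal K(\kappa,C_0)$, with $w=0$ and the null set $I=\{p_\pm=0\}$.

It remains to estimate the differences. Almost everywhere,
\[
(u_+-u_-)(x)=g(\nu x),\qquad g(\xi):=2\sign(\sin\xi)\,\chi_{\{|\cos\xi|<a\}} .
\]
The function $g$ is odd and $2\pi$-periodic, and its support in $(0,\pi)$ has measure $2\arcsin a\in[2a,\pi a]$. Hence $\|u_+-u_-\|^2\ge8a$, and the sine coefficients of $g$ satisfy $|g_l|\le4a$. From
\[
S(u_+-u_-)=\sum_{l\ge1}\frac{g_l}{(l\nu)^2}\sin(l\nu x),\qquad p_+-p_-=2LQ(a)\sin(\nu x)
\]
we obtain $\|z_+-z_-\|\le c(a\nu^{-2}+a^m\nu^2)$. With $\nu:=\lceil a^{(1-m)/4}\rceil$ this is at most $c_1a^{(1+m)/2}$ for some $c_1=c_1(\kappa,C_0)$. The choice $a:=(\delta/c_1)^{2\kappa/(1+\kappa)}$ completes the proof.
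\end{proof}

\begin{remark}
For $\kappa<1$ we have not bounded $\|z_\pm\|$ uniformly in $\delta$. This matches Theorem \ref{thm:main}, whose constants do not depend on $\|z\|_Y$. For general $S$ such a bound would not improve the order. Take $u_a=0$, $u_b=1$, disjoint sets $E_j$ of measure $h_j=2^{-j}$, and
\[
Su:=\Big(h_j^{(1/\kappa-1)/2}\int_{E_j}u\,dx\Big)_{j\ge1}\in\ell^2 .
\]
The targets $0$ and $2S\chi_{E_j}$ have the solutions $0$ and $\chi_{E_j}$, with adjoint states $0$ and $h_j^{1/\kappa}\chi_{E_j}$. So both belong to $\mathcal K(\kappa,1)$. Their distance is $2h_j^{(1+1/\kappa)/2}$, while the distance of the solutions is $h_j^{1/2}$.
\end{remark}

\begin{remark}
By the $L^1(A)$-estimate in Theorem \ref{thm:main}, the logarithm is absent when $A=\Omega$. The operator in Theorem \ref{thm:log} was built for the purpose, and we do not know whether the loss also occurs for the Poisson equation when $I$ has positive measure.
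\end{remark}

\end{document}
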